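# Minimax Limits of Multi-Shift ESPRIT in Large Arrays: An Aliasing Bound and a Four-Shift Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-ESPRIT removes the bias that ESPRIT incurs when the array size $N$ and the number of snapshots are proportional. We determine how much any further correction can gain. We consider a fixed number of Gaussian sources, above the phase transition and at least a fixed fraction of a beamwidth apart. An estimator may use the sample eigenvalues and the ESPRIT matrices of $L$ subarray pairs in any way. The pairs are chosen in advance, with distinct displacements and sizes proportional to $N$. Over a fixed field of view, the minimax mean square error is then of order $(\log N)^{L-1}N^{-L}+N^{-3}$. Three pairs are necessary and sufficient for $N$-consistency, and four for the Cramér–Rao order $N^{-3}$. For one source and $L\ge4$, we also find the exact minimax constant and the sharp $1/L$ law by which it improves.

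## I. Introduction

ESPRIT [1] estimates $K$ directions of arrival (DoAs) without searching over angles. It compares two displaced subarrays, reduces the data to a few $K\times K$ matrices, and computes eigenvalues. With displacement $\Delta$, these determine $\Delta\theta_k$ only modulo $2\pi$. A long displacement is therefore accurate but ambiguous.

When the numbers of sensors $N$ and snapshots $T$ are proportional, sample eigenvectors are biased. Wang et al. [2] proved that ESPRIT is then generally inconsistent, and corrected it with G-ESPRIT. For $\Delta$ of order $N$ they obtain $N$-consistency, that is, an error $o(1/N)$. Their stated rates are $N^{-3/2}$ for $K=2$ and $N^{-1-1/(2K)}$ for $K>2$. These guarantees need $|\Delta\theta_k|\le\pi$ [2, Sec. V-A], so the sources must be known beforehand to lie in a sector of width $O(1/N)$. For scenes with both close and distant sources, they suggest fusing several displacements. We determine what such a fusion can achieve.

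Combining displacements is a classical idea. It underlies multiresolution ESPRIT [3] and single-tone estimators built from correlation lags [4], [5]. In particular, Völcker and Händel [5] study the unwrapping, weighting and choice of several lags. These works analyze specific estimators. The lower bounds in [6], [7] concern the full data and do not measure what the reduction to small matrices loses. Ding et al. [7] obtain an optimal rate with one shift, but for a noisy Toeplitz matrix rather than a sample covariance matrix (SCM).

The closest precedent for our rate is in analog coding. Taherzadeh and Khandani [8, Thms. 1–2] showed that the best shift-map code over $L$ Gaussian channels with noise level $\epsilon$ has distortion of order $\epsilon^{2L}\log^{L-1}(1/\epsilon)$. There the noise is additive and independent by assumption, and each multiplier divides the next. Here the displacements are arbitrary and all matrices come from the same eigenvectors. We must rule out a correction that uses one matrix to cancel the noise in another.

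Under the assumptions of Section II, we prove three results.

1. Theorem 1 gives the minimax mean square error (MSE), up to constants, for every fixed number of pairs. Over a fixed field of view, one, two, three and four pairs give $N^{-1}$, $N^{-2}\log N$, $N^{-3}\log^2N$ and $N^{-3}$.
2. Proposition 2 shows that a search-free multi-shift G-ESPRIT attains these rates for every fixed $K$, including mixtures of close and distant sources.
3. Theorem 2 gives the exact minimax constant for one source and at least four pairs.

*Organization:* Section II defines the model and the estimators. Section III states the main result and proves its lower bound, and Section IV proves the upper bound. Section V treats the constant and Section VI concludes. Auxiliary proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $|x|_\circ$ is the distance from $x$ to $2\pi\mathbb Z$, and $d_{\rm TV}$ is total variation distance. Positive constants $C,\kappa$ depend only on the fixed model parameters and may change between lines. Throughout, $N$ is sufficiently large.

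An event is *overwhelming* if its probability is at least $1-e^{-\kappa N}$. We write $\xi=O_*$ if
$$\mathbb P(\|\xi\|>Cx/\sqrt N)\le e^{-x^2}\qquad(1\le x\le\kappa\sqrt N).$$
This property survives finite sums and multiplication by factors bounded on an overwhelming event. If $\xi$ is also bounded, then $\mathbb E\|\xi\|^p=O(N^{-p/2})$ for each $p$.

## II. System Model and Preliminaries

### A. System Model

A uniform linear array has steering vectors $a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T$. Put $A=[a(\theta_1),\dots,a(\theta_K)]$. The $T$ columns of the data matrix $X$ are independent with law $\mathcal{CN}(0,APA^H+\sigma^2I)$.

**Assumption 1 (Large arrays).** $K$ is fixed and $N/T\to c\in(0,\infty)$.

**Assumption 2 (Scenes).** Fix $\alpha>0$ and $\sqrt c<\ell_-\le\ell_+$. The scene $(\theta,P,\sigma^2)$ belongs to the class $\mathcal P_N(w)$ defined by three conditions:

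- $|\theta_k|\le w$ for all $k$;
- $|\theta_j-\theta_k|_\circ\ge\alpha/N$ for $j\ne k$;
- the $K$ largest eigenvalues $\ell_k$ of $APA^H/\sigma^2$ lie in $[\ell_-,\ell_+]$.

Sources may be correlated, and the $\ell_k$ may coincide. Let $U$ contain the corresponding orthonormal eigenvectors. The SCM $XX^H/T$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and $\hat U$ contains its top $K$ eigenvectors. We give these eigenvectors independent uniform phases. This has no effect on any estimator that is invariant to the choice of phases.

### B. ESPRIT-Type Estimators

**Assumption 3 (Designs).** Fix $L\ge1$ and $0<\tau_0\le1/(4L)$. A design is a deterministic list of at most $L$ subarray pairs. Pair $s$ consists of $n_s\ge\tau_0N$ consecutive sensors and their translate by $\Delta_s\ge1$ within the array. The $\Delta_s$ are distinct.

Let $J_{1,s},J_{2,s}$ select the two subarrays, and put $M_s=J_{1,s}^TJ_{2,s}$. An *ESPRIT-type estimator* is any measurable function of
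$$\hat\lambda,\qquad \hat\Phi_{1,s}=\hat U^HJ_{1,s}^TJ_{1,s}\hat U,\qquad \hat\Phi'_{1,s}=\hat U^HJ_{2,s}^TJ_{2,s}\hat U,\qquad \hat\Phi_{2,s}=\hat U^HM_s\hat U.\tag{1}$$
The class contains least squares ESPRIT, total least squares ESPRIT, G-ESPRIT, and every fusion of their outputs. It excludes methods such as MUSIC that return to the full eigenvectors.

The loss is $d(\hat\theta,\theta)=\min_\nu\max_k|\hat\theta_{\nu(k)}-\theta_k|_\circ$, where $\nu$ ranges over permutations. The minimax MSE is
$$\mathcal R_N(L,w)=\inf_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{\mathcal P_N(w)}\mathbb E\,d(\hat\theta,\theta)^2,$$
with the inner infimum over ESPRIT-type estimators.

### C. Eigenvectors of the Large-Dimensional SCM

Put $R=U^H\hat U$ and $\Pi=I-UU^H$. The first lemma is a standard consequence of rotational invariance; compare [9].

**Lemma 1 (Eigenvector representation).** Jointly with $(R,\hat\lambda)$, we have in distribution
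$$\hat U=UR+ZB,\qquad Z=\Pi Z_0,\qquad B=(Z^HZ)^{-1/2}(I-R^HR)^{1/2},\tag{2}$$
where $Z_0\in\mathbb C^{N\times K}$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(R,\hat\lambda)$.

*Proof.* Rotate the range of $\Pi$ by an independent Haar unitary. This preserves the law of $X$ and the value of $(R,\hat\lambda)$. It turns $\Pi\hat U$ into an independent uniform orthonormal $K$-frame times $(I-R^HR)^{1/2}$. The matrix $Z(Z^HZ)^{-1/2}$ is such a frame. ∎

We estimate the overlaps from the sample eigenvalues, in the manner of [10]. With $\hat\lambda_j=0$ for $j>N$, define
$$\hat g_k=\frac{\sum_{j=K+1}^T(\hat\lambda_k-\hat\lambda_j)^{-1}}{\hat\lambda_k\sum_{j=K+1}^T(\hat\lambda_k-\hat\lambda_j)^{-2}},\qquad \hat G=\operatorname{diag}(\hat g_k).\tag{3}$$

**Lemma 2 (Overlaps).** Uniformly over scenes, $R^HR=\hat G+O_*$. Moreover, $\kappa I\preceq R^HR\preceq(1-\kappa)I$ on an overwhelming event.

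The proof is in Appendix B. For deterministic $M$ with $\|M\|\le1$, Gaussian tail bounds and Bernstein's inequality give
$$N^{-1/2}U^HMZ=O_*,\qquad N^{-1}Z^HMZ=N^{-1}(\operatorname{tr}M)I+O_*.$$
Substituting in (2) yields
$$\hat U^HM\hat U=R^HU^HMUR+\frac{\operatorname{tr}M}{N}(I-\hat G)+O_*.\tag{4}$$

## III. Limits of ESPRIT-Type Estimation for Large Arrays

We first state the main result. We then isolate a noise term that no correction can remove, and derive the lower bound from it.

### A. Minimax Error With $L$ Subarray Pairs

Given a reference scene $(\theta^0,P,\sigma^2)\in\mathcal P_N(w/4)$, its *sliding family* consists of the scenes with DoAs $\theta_k^0+t$, for $|t|\le w/4$, and the same $P,\sigma^2$. They all lie in $\mathcal P_N(w)$. Reference scenes exist when $w\ge2K\alpha/N$: take equally spaced DoAs and $P=\sigma^2\ell_-(A^HA)^{-1}$.

**Theorem 1 (Minimax MSE).** Under Assumptions 1–3, uniformly for $2K\alpha/N\le w\le\pi$,
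$$\mathcal R_N(L,w)\asymp\frac{w^2(\log N)^{L-1}}{N^L}+\frac1{N^3}.\tag{5}$$
The lower bound holds for the MSE averaged over any sliding family, with $t$ uniform, even if the reference scene is known.

The next result concerns convergence in probability, so it does not depend on the weight that the MSE gives to rare outliers.

**Corollary 1 (Three pairs and four pairs).** Let Assumptions 1–3 hold with $w\in(0,\pi]$ fixed. Choose a sliding family for each $N$. In items 1 and 2, the designs and ESPRIT-type estimators are arbitrary, and each failure occurs for a set of $t$ of positive measure.

1. With at most two pairs, $Nd(\hat\theta,\theta)$ does not tend to zero in probability.
2. With at most three pairs, $N^{3/2}d(\hat\theta,\theta)$ is not bounded in probability. If also $\limsup_N\max_s\Delta_s/N>0$, then $Nd(\hat\theta,\theta)$ does not tend to zero in probability.
3. Let $q=\lfloor N^{1/3}\rfloor$. With displacements $1,q,q^2$, Algorithm 1 below is almost surely $N$-consistent along every sequence of scenes in $\mathcal P_N(\pi)$. Adding the displacement $\lfloor N/2\rfloor$ gives MSE $O(N^{-3})$.

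**Remark 1 (The long displacement).** By item 2, a design that contains a displacement of order $N$, as used in [2], needs three further pairs to be $N$-consistent over a fixed field of view.

**Remark 2 (A narrow sector).** If $w\asymp1/N$, one pair gives MSE $O(N^{-3})$. The estimator is G-ESPRIT with the overlap estimate (3). For Gaussian sources, this replaces the error rate $N^{-1-1/(2K)}$ of [2, Remark 5] by the optimal $N^{-3/2}$ for every $K$.

### B. A Noise Term That Cannot Be Corrected

By (2),
$$\hat\Phi_{2,s}=\mu_s+\sqrt{n_s}\,B^HQ_sB,\qquad Q_s=Z^HM_sZ/\sqrt{n_s},\tag{6}$$
where
$$\mu_s=R^HU^HM_sUR+R^HU^HM_sZB+B^HZ^HM_sUR.$$
We show that the $Q_s$ are nearly independent of everything else that enters (1). The approximation must hold in total variation, because estimators are arbitrary functions.

The subarray endpoints cut the array into at most $4L+1$ intervals, called *cells*. A cell is *long* if it has at least $\sqrt N$ sensors. Let $\mathcal S$ be the union of the other cells. Let $D_{\mathcal C}$ be the coordinate projector on a cell $\mathcal C$, and for long cells set
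$$E_{\mathcal C}=(Z^HD_{\mathcal C}Z-|\mathcal C|I)/\sqrt{|\mathcal C|}.$$
Let $\mathcal M$ consist of all $D_{\mathcal C}$, $M_s$ and $M_s^T$. Let $\mathcal Y$ collect the rows of $Z_0$ in $\mathcal S$ and the matrices $U^HMZ_0$ for $M\in\mathcal M$.

The cell projectors sum to $I$, so $\mathcal Y$ determines $U^HZ_0$. It therefore determines every $U^HMZ$ with $M\in\mathcal M$, and the rows of $Z$ in $\mathcal S$. Consequently $B,\mu_s,\hat\Phi_{1,s},\hat\Phi_{1,s}'$ are functions of $(R,\mathcal Y,E)$.

**Lemma 3 (Gaussian replacement).** Define the *ideal law* by keeping the law of $(R,\hat\lambda,\mathcal Y)$ and replacing all $E_{\mathcal C}$ and $Q_s$ by mutually independent matrices, independent of $(R,\hat\lambda,\mathcal Y)$. Each $E_{\mathcal C}$ is drawn from the Gaussian unitary ensemble with unit entry variance, and each $Q_s$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The true and ideal laws differ by at most $CN^{-1/8}$ in total variation.

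*Proof.* Since $(R,\hat\lambda)$ is independent of $Z_0$, we may ignore it. Write $Z_0=Z'+Z''$, where $Z'$ keeps the rows in $\mathcal S$, and condition on $Z'$. Take the columns of $MU$ and $MZ'$ for $M\in\mathcal M$, and set their entries in $\mathcal S$ to zero. Let $W$ be an orthonormal basis of their span, which has bounded dimension. Define
$$Y=W^HZ'',\qquad E''_{\mathcal C}=\frac{(Z'')^HD_{\mathcal C}Z''-|\mathcal C|I}{\sqrt{|\mathcal C|}},\qquad Q_s''=\frac{(Z'')^HM_sZ''}{\sqrt{n_s''}}.$$
Here $n_s''=n_s-O(\sqrt N)$ counts the nonzero entries of $M_s$ with both indices outside $\mathcal S$.

Because the displacements are positive and distinct, the matrices in $\mathcal M$ have disjoint supports. Hence the standardized real coordinates of $(Y,E'',Q'')$ have identity covariance. They are linear forms, or centered quadratic forms of operator norm $O(N^{-1/4})$. By Lemma 4 in Appendix A, their joint law is within $CN^{-1/8}$ of the standard Gaussian law.

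Now $\mathcal Y$ is a function of $(Z',Y)$. So are the differences
$$E_{\mathcal C}-E_{\mathcal C}''\qquad\text{and}\qquad Q_s-\sqrt{n_s''/n_s}\,Q_s''.$$
Their expected norms are $O(N^{-1/4})$, for two reasons. First, $Z^HMZ-Z_0^HMZ_0$ is a quadratic expression in $U^HZ_0$, $U^HMZ_0$ and $U^HM^TZ_0$, of expected norm $O(1)$. Second, each entry of $Z_0^HM_sZ_0-(Z'')^HM_sZ''$ is a sum of $O(\sqrt N)$ orthonormal random variables.

Translating a standard Gaussian vector of bounded dimension by $v$, or scaling it by $1+\epsilon$, changes its law by $O(\|v\|)$ or $O(|\epsilon|)$. Averaging over $(Z',Y)$ finishes the proof. ∎

Under the ideal law we build (1) from the same formulas, setting $B=I$ if the expression for $Z^HZ$ is not positive definite.

Let $\mathbb P_t$ be the law of (1) in a sliding family. Sliding by $t$ acts on the law of the data through the unitary $\operatorname{diag}(e^{i(j-1)t})$. Its only effect on (1) is
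$$\hat\Phi_{2,s}\longmapsto e^{i\Delta_st}\hat\Phi_{2,s}.\tag{7}$$

**Proposition 1 (Near-aliases).** Put $\rho(u)=\max_s|\Delta_su|_\circ$. Then
$$1-d_{\rm TV}(\mathbb P_t,\mathbb P_{t+u})\ge\tfrac14e^{-C_0N\rho(u)^2}-CN^{-1/8}.$$

*Proof.* By (7) we may take $t=0$, and by Lemma 3 we may use the ideal law. By Lemmas 2 and 3, with probability at least $1/2$ we have $\|B^{-1}\|^2\le CN$ and $\max_s\|\mu_s\|\le2$.

Condition on $(R,\hat\lambda,\mathcal Y,E)$ in this event. The $Q_s$ are independent and circularly symmetric, so in distribution (7) changes only the means $\mu_s$ in (6). After whitening, the two laws are $\mathcal{CN}(0,I)$ and $\mathcal{CN}(v,I)$, with
$$\|v\|^2=\sum_s\frac{|e^{i\Delta_su}-1|^2}{n_s}\|B^{-H}\mu_sB^{-1}\|_F^2\le C_0N\rho(u)^2.$$
For these two laws, $1-d_{\rm TV}\ge\frac12e^{-\|v\|^2}$. ∎

### C. Proof of the Lower Bounds

Let $0<u\le w/4$ and $-w/4\le t\le0$. The scenes at $t$ and $t+u$ have all their DoAs in $[-\pi/2,\pi/2]$, and comparing their mean DoAs shows that their distance is $u$. Hence the two probabilities of an error at least $u/2$ sum to at least $1-d_{\rm TV}(\mathbb P_t,\mathbb P_{t+u})$. Integrate over $t$, and write $\bar{\mathbb P}$ for the average over the whole sliding family. We obtain
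$$\bar{\mathbb P}\big(d(\hat\theta,\theta)\ge u/2\big)\ge\tfrac1{16}e^{-C_0N\rho(u)^2}-CN^{-1/8}.\tag{8}$$

Put $\Delta_*=\max_s\Delta_s$. We use two choices of $u$.

*(a) A nearby direction.* For $u=\min\{w/4,\,1/(\Delta_*\sqrt N)\}$ we have $N\rho(u)^2\le1$.

*(b) A near-alias.* Let $q\ge1$ be an integer, put $m=q^{L-1}$, and suppose $\Delta_*\ge16\pi m/w$. Choose a multiple $v$ of $2\pi/\Delta_*$ in $[w/(8m),w/(4m)]$. For each displacement other than $\Delta_*$, divide the phase circle into $q$ equal arcs. Among the $m+1$ points $0,v,\dots,mv$, two have their phases in the same arcs for all these displacements. Their difference $u$ is an exact alias for $\Delta_*$, so
$$w/(8m)\le u\le w/4,\qquad \rho(u)\le2\pi/q.$$

*Lower bound in Theorem 1.* Choice (a) gives MSE at least $\kappa N^{-3}$, since $\Delta_*\le N$ and $w\ge2K\alpha/N$.

Next take $q=\lceil C_1\sqrt{N/\log N}\rceil$, with $C_1$ so large that $C_0N(2\pi/q)^2\le\frac1{16}\log N$. If $\Delta_*<16\pi m/w$, choice (a) gives MSE at least $\kappa w^2/(Nm^2)$. Otherwise choice (b) makes the right side of (8) at least
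$$\tfrac1{16}N^{-1/16}-CN^{-1/8}\ge1/N,$$
which gives the same bound. Finally, $Nm^2\asymp N^L/(\log N)^{L-1}$. ∎

*Items 1 and 2 of Corollary 1.* Let $L\in\{2,3\}$. Suppose first that $\Delta_*\ge\epsilon N^{(L-1)/2}$ along a subsequence, for some $\epsilon>0$. Choice (b) applies there with $q=\lfloor\epsilon'\sqrt N\rfloor$ for a small fixed $\epsilon'$. Then $Nu$ is bounded below and $N\rho(u)^2$ is bounded above. By (8), $Nd$ does not tend to zero in probability under $\bar{\mathbb P}$.

Otherwise $\Delta_*=o(N^{(L-1)/2})$. Choice (a) then has $N^{L/2}u\to\infty$, so $N^{L/2}d$ is not bounded in probability under $\bar{\mathbb P}$.

In both cases, dominated convergence shows that the failure occurs for a set of $t$ of positive measure. ∎

## IV. Rate-Optimal DoA Estimation With Multi-Shift G-ESPRIT

The estimator applies the correction of [2] to each pair. It associates eigenvalues across pairs through linear combinations, a standard device for commuting matrices, and then unwraps from coarse to fine as in [3]–[5]. For two lists of $K$ complex numbers, write $\operatorname{dist}(y,z)=\min_\nu\max_k|y_{\nu(k)}-z_k|$.

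**Algorithm 1 (Multi-shift G-ESPRIT).**

*Input:* the statistics (1), with $\Delta_1<\dots<\Delta_L$. *Output:* $\hat\theta_1,\dots,\hat\theta_K$.

1. Compute $\hat\Psi_s=\big(\hat\Phi_{1,s}-\frac{n_s}N(I-\hat G)\big)^{-1}\hat\Phi_{2,s}$. Return zero if this is undefined.
2. Order the eigenvalues $z_{s,1},\dots,z_{s,K}$ of each $\hat\Psi_s$ so as to minimize
$$\max_{\omega:\ \omega^{L\cdot K!}=1}\operatorname{dist}\Big(\operatorname{spec}\sum_s\omega^s\hat\Psi_s,\ \big(\sum_s\omega^sz_{s,k}\big)_{k\le K}\Big).$$
3. Starting from $\vartheta_{0,k}=0$, set
$$\vartheta_{s,k}=\vartheta_{s-1,k}+\Delta_s^{-1}\arg\big(z_{s,k}e^{-i\Delta_s\vartheta_{s-1,k}}\big).$$
4. Return $\hat\theta_k=\vartheta_{L,k}$.

The number of operations in steps 2–4 does not depend on $N$.

**Proposition 2 (Error of Algorithm 1).** Let Assumptions 1–3 hold. Suppose $\Delta_1\le\max(1,1/w)$ and $\Delta_s\le q\Delta_{s-1}$ for $s\ge2$, where $q\ge1$. There is a random $\varepsilon\in[0,\pi]$, with $\varepsilon=O_*$ uniformly over scenes and designs, such that
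$$d(\hat\theta,\theta)\le\varepsilon/\Delta_L\qquad\text{whenever }\varepsilon\le1/q.$$

*Proof.* Write $UR=AF$ and $\Theta=\operatorname{diag}(e^{i\theta_k})$. Put $H_s=F^HA^HJ_{1,s}^TJ_{1,s}AF$. By Lemma 2 and Lemma 5 in Appendix A, the matrices $F$, $H_s$ and their inverses are bounded on an overwhelming event. Since $J_{2,s}A=J_{1,s}A\Theta^{\Delta_s}$, equation (4) gives
$$\hat\Phi_{1,s}-\tfrac{n_s}N(I-\hat G)=H_s+O_*,\qquad \hat\Phi_{2,s}=H_sF^{-1}\Theta^{\Delta_s}F+O_*.$$
Thus, on an overwhelming event, step 1 is defined and
$$\eta:=\max_s\|\hat\Psi_s-F^{-1}\Theta^{\Delta_s}F\|=O_*.$$
Off this event set $\varepsilon=\pi$.

We use the matching form of the Bauer–Fike theorem [11, Ch. IV]. For diagonal $D$, the spectra of $F^{-1}DF+E$ and $D$ are within $(2K-1)\|F\|\|F^{-1}\|\|E\|$ in $\operatorname{dist}$. Apply it to each $\hat\Psi_s$ and to each linear combination in step 2. Some ordering then has objective at most $C\eta$, and hence so does the selected one. For each $\omega$ there is therefore a permutation $\nu_\omega$ with
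$$\Big|\sum_s\omega^s\big(z_{s,\nu_\omega(k)}-e^{i\Delta_s\theta_k}\big)\Big|\le C\eta\qquad\text{for all }k.$$
At least $L$ of the $L\cdot K!$ values of $\omega$ share a permutation $\nu$. Inverting their Vandermonde matrix gives $|z_{s,\nu(k)}-e^{i\Delta_s\theta_k}|\le C\eta$ for all $s,k$.

Put $\epsilon_{s,k}=\arg(z_{s,\nu(k)}e^{-i\Delta_s\theta_k})$ and $\varepsilon=\max|\epsilon_{s,k}|=O_*$. If $\varepsilon\le1/q$, then
$$\vartheta_{s,\nu(k)}\equiv\theta_k+\epsilon_{s,k}/\Delta_s\pmod{2\pi}.$$
For $s=1$ this holds because either $\Delta_1=1$ or $|\Delta_1\theta_k|\le1$. The induction step holds because $|\epsilon_{s,k}-\epsilon_{s-1,k}\Delta_s/\Delta_{s-1}|\le2<\pi$. ∎

*Upper bound in Theorem 1.* Take $q=\lfloor\kappa\sqrt{N/\log N}\rfloor$, with $\kappa$ so small that $\mathbb P(\varepsilon>1/q)\le N^{-3}$. Use $n_s=\lfloor N/2\rfloor$ and
$$\Delta_s=\min\big\{q^{s-1}\max(1,\lfloor1/w\rfloor),\ \lfloor N/2\rfloor\big\},$$
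discarding repetitions. The MSE is at most $C/(N\Delta_L^2)+\pi^2N^{-3}$. Since $1/\Delta_L\le C(wq^{1-L}+1/N)$, this proves (5). ∎

*Item 3 of Corollary 1.* The events $\{\varepsilon>C\log N/\sqrt N\}$ have probability $o(N^{-3})$. By Borel–Cantelli, three pairs give $d=O(N^{-7/6}\log N)$ almost surely. For four pairs, $\lfloor N/2\rfloor\le q^3$, so Proposition 2 gives MSE $O(N^{-3})$. ∎

## V. Exact Minimax Constant for a Single Source

Beyond four pairs only the constant can improve. Let $K=1$ and $\ell_-=\ell_+=\ell$. It is known [2, Thm. 1] that $|R|^2\to g=(1-c/\ell^2)/(1+c/\ell)$ almost surely. Put
$$\gamma=\frac g{1-g}=\frac{\ell^2-c}{c(1+\ell)}.$$

A *geometry* consists of $L$ intervals $I_s\subset[0,1]$ of lengths $\tau_s\ge\tau_0$ and shifts $\delta_s\ge0$ with $I_s+\delta_s\subset[0,1]$. Set $f_s=\mathbf 1_{I_s+\delta_s}-\mathbf 1_{I_s}$, and define
$$V_L=\inf\Big\{\frac1{2\gamma}\Big\|\sum_s\beta_sf_s\Big\|_{L^2}^2+\frac1{2\gamma^2}\sum_s\tau_s\beta_s^2\ :\ \sum_s\beta_s\tau_s\delta_s=1\Big\},\tag{9}$$
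where the infimum is over geometries and $\beta\in\mathbb R^L$.

**Theorem 2 (Exact constant).** Let Assumptions 1–3 hold in this single-source setting, with $w\in(0,\pi]$ fixed and $L\ge4$. Then $N^3\mathcal R_N(L,w)\to V_L$, and
$$V_L\ge\frac6\gamma+\frac{27}{8L\gamma^2}.\tag{10}$$
As $L\to\infty$, with $\gamma$ fixed and any $\tau_0\le1/(4L)$,
$$V_L=\frac6\gamma+\frac{4+o(1)}{L\gamma^2}.\tag{11}$$
The expansion (11) is attained by subarrays at opposite ends of the array, with relative lengths $\tau_s=\frac12(s/L)^{2/3}$.

*Proof.* See Appendix B. ∎

**Remark 3 (Gap to the Cramér–Rao bound).** The Fisher information of the full data is $T\ell^2(N^2-1)/(6(1+\ell))$. The Cramér–Rao bound is therefore asymptotic to $6c(1+\ell)/(\ell^2N^3)$. By (10), its limiting ratio to the minimax MSE is at most
$$\Big(1-\frac c{\ell^2}\Big)\frac{16L\gamma}{16L\gamma+9}.$$
For fixed $L$, this vanishes quadratically as $\ell\downarrow\sqrt c$.

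## VI. Conclusion

In the proportional Gaussian model, each subarray pair carries noise of order $N^{-1/2}$ that the other ESPRIT matrices cannot cancel. This fixes the accuracy of every correction and fusion rule based on them. Over a fixed field of view, $N$-consistency takes three pairs and the Cramér–Rao order takes four. We have not treated data-dependent designs, repeated displacements, tapered subarrays, or the exact constant for several sources.

## Appendix A. Technical Lemmas

More general forms of the next lemma appear in [12], [13]. We include a direct proof of the case we need.

**Lemma 4 (Normal approximation in total variation).** Let $\xi$ be a standard real Gaussian vector, and let $F\in\mathbb R^r$ have identity covariance. Suppose each coordinate of $F$ is either linear in $\xi$ or of the form $\xi^TS\xi-\operatorname{tr}S$, with $S$ symmetric and $\|S\|\le\epsilon$. Then $d_{\rm TV}(F,\mathcal N(0,I_r))\le C_r\sqrt\epsilon$.

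*Proof.* Replace $\epsilon$ by $\sqrt r\epsilon$. We may assume it is small in terms of $r$. Split $\omega=(\omega_1,\omega_2)\in\mathbb R^r$ according to linear and quadratic coordinates. After an orthogonal change of variables,
$$\omega^TF=\sum_j\big(b_j\xi_j+\lambda_j(\xi_j^2-1)\big),$$
with $\sum b_j^2=\|\omega_1\|^2$, $2\sum\lambda_j^2=\|\omega_2\|^2$ and $|\lambda_j|\le\epsilon\|\omega_2\|$. The characteristic function is $\varphi=e^\psi$, where
$$\psi(\omega)=-\sum_j\Big(i\lambda_j+\tfrac12\log(1-2i\lambda_j)+\frac{b_j^2}{2(1-2i\lambda_j)}\Big).$$
Taylor's theorem gives $|\psi(\omega)+\|\omega\|^2/2|\le C\epsilon\|\omega\|^3$ for all $\omega$. With $y=1+4\epsilon^2\|\omega_2\|^2$, concavity of the logarithm gives
$$|\varphi(\omega)|\le y^{-1/(8\epsilon^2)}\exp\big(-\|\omega_1\|^2/(2y)\big).$$
The right side increases with $\epsilon$. For a small fixed $\epsilon$ depending on $r$, it is integrable against $1+\|\omega\|^3$.

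Using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we obtain $\int|\varphi-e^{-\|\omega\|^2/2}|\le C_r\epsilon$. By Fourier inversion, $F$ has a density within $C_r\epsilon$ of the Gaussian density $\phi$ at every point. Therefore
$$d_{\rm TV}\le\int\min(\phi,C_r\epsilon)\le\sqrt{C_r\epsilon}\int\sqrt\phi.\qquad∎$$

**Lemma 5 (Conditioning of subarrays).** If $J$ selects $n\ge\tau_0N$ consecutive sensors, then $\sigma_{\min}(JA)\ge\kappa$.

*Proof.* We use the standard interpolation argument. Put $z_k=e^{i\theta_k}$ and $m=\lfloor n/K\rfloor$. Fix $k$, and for $j\ne k$ let $m_j=\min\{m,\lfloor\pi/|\theta_j-\theta_k|_\circ\rfloor\}$. By Assumption 2, $|z_k^{m_j}-z_j^{m_j}|\ge\kappa$. The polynomial
$$\frac1m\sum_{r=0}^{m-1}(z/z_k)^r\prod_{j\ne k}\frac{z^{m_j}-z_j^{m_j}}{z_k^{m_j}-z_j^{m_j}}$$
has degree less than $n$, equals one at $z_k$, and vanishes at the other $z_j$. Its coefficient vector has norm $O(N^{-1/2})$. Up to unimodular factors, these $K$ vectors multiplied by $\sqrt N$ are the rows of a bounded left inverse of $JA$. ∎

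## Appendix B. Mathematical Proofs

### A. Proof of Lemma 2

By scale invariance take $\sigma=1$. Set $X_1=U^HX/\sqrt T$, $\Omega=X^H\Pi X/T$ and $\Lambda=\operatorname{diag}(1+\ell_k)$. The matrices $X_1$ and $\Omega$ are independent, and $\Omega+X_1^HX_1$ has eigenvalues $\hat\lambda_1,\dots,\hat\lambda_T$.

We have $\|\Omega\|\to(1+\sqrt c)^2$. If all spikes equal a fixed $\ell>\sqrt c$, the top $K$ sample eigenvalues tend almost surely to $(1+\ell)(1+c/\ell)>(1+\sqrt c)^2$ [14]. Writing $X_1$ as $\Lambda^{1/2}$ times a white matrix shows that the eigenvalues are monotone in $\Lambda$, so we may compare with $\ell=\ell_\pm$. Gaussian concentration of singular values and of the Frobenius norm then gives constants $b_0<b_1<b_2$ such that, on an overwhelming event,
$$\|\Omega\|\le b_0,\qquad b_1\le\hat\lambda_K\le\hat\lambda_1\le b_2,\qquad T^{-1}\operatorname{tr}\Omega\ge c/2.$$

For a matrix $S$, write $\mathcal E(S)=X_1SX_1^H-T^{-1}(\operatorname{tr}S)\Lambda$. Condition on $\Omega$ with $\|\Omega\|\le b_0$. Bernstein's inequality bounds the $L^p$ norm of $\mathcal E((\Omega/b_0)^m)$ by $C\sqrt{p/N}$, for $1\le p\le N$ and all $m\ge0$.

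For $z,z'\ge b_1$, expand $(z-\Omega)^{-1}$ and $(z-\Omega)^{-1}(z'-\Omega)^{-1}$ in powers of $\Omega/b_0$. The coefficients are at most $C(m+1)(b_0/b_1)^m$. By the Minkowski and Markov inequalities, the supremum of $\|\mathcal E(S)\|$ over all these matrices is $O_*$. We may therefore substitute random values of $z,z'$.

Put $S_k=(\hat\lambda_k-\Omega)^{-1}$, $r_k=U^H\hat u_k$ and $v_k=X^H\hat u_k/(T\hat\lambda_k)^{1/2}$. The singular vector equations give
$$r_k=\hat\lambda_k^{-1/2}X_1v_k,\qquad v_k=\hat\lambda_k^{1/2}S_kX_1^Hr_k.$$
Let $\zeta_k=T^{-1}\operatorname{tr}S_k$ and $\zeta_{jk}=T^{-1}\operatorname{tr}S_jS_k$. Both are bounded above and away from zero. Since the $v_k$ are orthonormal,
$$r_k=\zeta_k\Lambda r_k+O_*,\qquad \mathbf 1_{j=k}=(\hat\lambda_j\hat\lambda_k)^{1/2}\zeta_{jk}\,r_j^H\Lambda r_k+O_*.$$
Combining these yields
$$r_j^Hr_k=\mathbf 1_{j=k}\,\frac{\zeta_k}{\hat\lambda_k\zeta_{kk}}+O_*.$$
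The ratio lies in $[\kappa,1-\kappa]$, because $\hat\lambda_k\zeta_{kk}-\zeta_k=T^{-1}\operatorname{tr}\Omega S_k^2\ge c/(2b_2^2)$.

Finally, interlacing gives $\lambda_j(\Omega)\le\hat\lambda_j\le\lambda_{j-K}(\Omega)$ for $j>K$. The two sums in (3) therefore differ from $T\zeta_k$ and $T\zeta_{kk}$ by $O(1)$. ∎

### B. Proof of Theorem 2

*Step 1: the limit experiment.* Consider designs whose endpoints, divided by $N$, converge to a geometry. Start at $\theta=0$, so that $U=a=N^{-1/2}(1,\dots,1)^T$. The phase of $\hat U$ does not affect (1), so take $R\ge0$. Then $R^2\to g$ and $NB^2\to1-g$ in probability.

Work under the ideal law. Let $\mathcal H$ collect $R$, $\hat\lambda$, $E$, $\Re\mathcal Y$, the entries of $\Im Z_0$ in $\mathcal S$, and $a^T\Im Z_0$. These determine $B$, $\hat\Phi_{1,s}$ and $\hat\Phi_{1,s}'$. With $v_s=(M_s^T-M_s)a$, which is orthogonal to $a$, equation (6) becomes
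$$\hat\Phi_{2,s}=m_s+iRB\,v_s^T\Im Z_0+\sqrt{n_s}B^2Q_s.$$
Here $m_s=\Re\mu_s$ is determined by $\mathcal H$ and tends to $g\tau_s$. We have $v_s^Tv_{s'}\to\langle f_s,f_{s'}\rangle$. The projection of $v_s$ on the span of $a$ and the coordinates in $\mathcal S$ has norm $O(N^{-1/4})$.

Given $\mathcal H$, the vector $y=(\sqrt N(\hat\Phi_{2,s}-m_s))_s$ is therefore Gaussian, with independent real and imaginary parts. In probability, its mean tends to zero and its covariance tends to a nonsingular constant. The limiting covariance of $\Im y$ is
$$\Sigma=\tfrac12g(1-g)\big[\langle f_s,f_{s'}\rangle\big]_{s,s'}+\tfrac12(1-g)^2\operatorname{diag}(\tau_s).$$

Now slide to $\theta=hN^{-3/2}$ using (7), leaving $\mathcal H$ and $m_s$ unchanged. The limiting covariance is the same. The limiting mean of $y$ becomes $ihb$, where $b_s=g\tau_s\delta_s$.

Nonsingular Gaussian laws depend continuously on their parameters in total variation. Hence, uniformly for $|h|\le h_0$, the law of $(\mathcal H,y)$ is within $o(1)$ of one in which $\Im y\sim\mathcal N(hb,\Sigma)$, while $(\mathcal H,\Re y)$ is independent of $\Im y$ and has a law free of $h$. The pair $(\mathcal H,y)$ determines (1).

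*Step 2: the lower bound.* Every sequence of designs has a subsequence to which Step 1 applies; missing pairs correspond to $\beta_s=0$ in (9). Projecting $N^{3/2}\hat\theta$ onto $[-h_0,h_0]$ makes the loss bounded without increasing it. The limiting risk is thus at least the minimax risk of the Gaussian location model on $|h|\le h_0$. As $h_0\to\infty$, that risk tends to
$$\frac1{b^T\Sigma^{-1}b}=\inf\Big\{\frac{\beta^T\Sigma\beta}{g^2}:\sum_s\beta_s\tau_s\delta_s=1\Big\},$$
read as infinity if $b=0$. Since $\beta^T\Sigma\beta/g^2$ is the objective in (9), we get $\liminf N^3\mathcal R_N\ge V_L$.

*Step 3: the upper bound.* Fix a feasible geometry and weights. A pair with $\delta_s=0$ can be replaced by any other pair with weight zero, so assume all $\delta_s>0$. We perturb the displacements by $o(N)$ to remove near-aliases, using the counting argument familiar from Korobov's good lattice points.

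By the prime number theorem, choose a prime $\Delta_1=p=\delta_1N-o(N)$. For $s=2,3,4$, let $\Delta_s$ range over $\lfloor N/\log N\rfloor$ consecutive integers just below $\delta_sN$. If $\rho(u)\le2N^{-2/5}$, then $u=2\pi j/p+O(N^{-7/5})$ for an integer $j$, and
$$|2\pi j\Delta_s/p|_\circ=O(N^{-2/5}),\qquad s=2,3,4.$$
For each $j\not\equiv0\pmod p$, only $O(N^{3/5})$ residues $\Delta_s$ satisfy this. So $O(N\cdot N^{9/5})$ triples admit some $j\not\equiv0$, and $O(N^2)$ triples contain a repeated displacement. Both counts are $o(N^3/\log^3N)$.

Choose any other triple, and any further distinct displacements $\delta_sN-o(N)$. For this design,
$$\rho(u)\le2N^{-2/5}\quad\Longrightarrow\quad|u|_\circ=O(N^{-7/5}).\tag{12}$$

Let $\vartheta$ minimize $\max_s|\arg(e^{-i\Delta_s\vartheta}\hat\Phi_{2,s})|$, and set
$$\hat\theta=\vartheta+\frac{\sum_s\beta_s\tau_s\arg(e^{-i\Delta_s\vartheta}\hat\Phi_{2,s})}{\sum_s\beta_s\tau_s\Delta_s}.$$
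By (4) and (7), the errors $\xi_s=\arg(e^{-i\Delta_s\theta}\hat\Phi_{2,s})$ are $O_*$, and their joint law does not depend on the scene. With probability $1-o(N^{-3})$, all $|\xi_s|\le N^{-2/5}$. Then (12) applies to $u=\vartheta-\theta$, no phase wraps, and
$$\hat\theta-\theta\equiv\frac{\sum_s\beta_s\tau_s\xi_s}{\sum_s\beta_s\tau_s\Delta_s}\pmod{2\pi}.$$
The denominator is asymptotic to $N$. By Step 1, $\sqrt N(g\tau_s\xi_s)_s$ converges in law to $\mathcal N(0,\Sigma)$. The $O_*$ bound gives uniform integrability, so $N^3\mathbb E\,d^2\to\beta^T\Sigma\beta/g^2$ uniformly over scenes. Hence $\limsup N^3\mathcal R_N\le V_L$.

*Step 4: the bounds on $V_L$.* Let $f=\sum_s\beta_sf_s$ and $f_*(x)=12(x-\frac12)$. The constraint in (9) says $\langle f,f_*\rangle=12=\|f_*\|^2$. The objective therefore equals
$$\frac6\gamma+\frac{\|f-f_*\|^2}{2\gamma}+\frac1{2\gamma^2}\sum_s\tau_s\beta_s^2.\tag{13}$$
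Since $\tau_s+\delta_s\le1$, we have $\tau_s\delta_s^2\le4/27$. Cauchy–Schwarz gives $\sum_s\tau_s\beta_s^2\ge27/(4L)$, which proves (10).

For the upper bound in (11), take $I_s=[0,\tau_s]$ with
$$\tau_s=\tfrac12(s/L)^{2/3},\qquad\delta_s=1-\tau_s,\qquad\beta_s=6L^{-2/3}\big(s^{2/3}-(s-1)^{2/3}\big).$$
Then $f$ is a staircase with $\|f-f_*\|_\infty\le6L^{-2/3}$, and $\sum_s\tau_s\beta_s^2\sim8/L$. Rescaling $\beta$ by $1+O(L^{-2/3})$ enforces the constraint. The middle term of (13) is $O(L^{-4/3})$, which gives the upper bound.

For the lower bound, take feasible points within $o(1/L)$ of the infimum. By the upper bound and (13), $f\to f_*$ in $L^2$. Define the increasing function
$$\chi(x)=\frac{\operatorname{sign}(x-\frac12)}{4\sqrt{\min(x,1-x)}},$$
and let $\chi_r$ be its truncation to $[-r,r]$. For a given length $\tau_s$, the quantity $\langle f_s,\chi_r\rangle$ is largest when the two intervals lie at opposite ends. Thus
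$$0\le\langle f_s,\chi_r\rangle\le\sqrt{\min(\tau_s,1-\tau_s)}\le\sqrt{\tau_s}.$$
It follows that
$$\Big(L\sum_s\tau_s\beta_s^2\Big)^{1/2}\ge\sum_s|\beta_s|\sqrt{\tau_s}\ge\langle f,\chi_r\rangle\longrightarrow\langle f_*,\chi_r\rangle.$$
As $r\to\infty$, the last expression increases to $\langle f_*,\chi\rangle=2\sqrt2$. So $\liminf_L L\sum_s\tau_s\beta_s^2\ge8$, and (13) gives (11). ∎
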